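# A converse to the scenario approach: optimal decision rules solve variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision in $\mathbb R^n$ obtained from a convex program with $N$ random constraints violates a further constraint with probability at most $n/(N+1)$. By a result of Paccagnan and Campi, the same is true of the solution of a variational inequality. We ask whether the guarantee extends any further, and show that it essentially does not. We consider all continuous rules that select a point of the sampled feasible set. For $N\ge 2n^2$ none of them improves on $n/(N+1)$. A rule that attains this value for even one such $N$ solves a variational inequality, up to an exceptional set of zero volume that cannot be dispensed with. The operator is recovered from the rule, and it is quasimonotone. As consequences, linear programs are the only optimal rules that commute with translations, and optimal multi-agent rules are governed by Nash conditions.

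## I. Introduction

There are many ways of choosing a point from a set described by data. One can minimize a cost, let several agents reach an equilibrium, or keep away from the constraints by taking a center of the set. The scenario approach bounds the probability that the chosen point violates a constraint not yet seen.

Let $X_{\delta_1},\dots,X_{\delta_N}\subset\mathbb R^n$ be independent, identically distributed convex sets with intersection $X$. Paccagnan and Campi [1] choose the solution of the variational inequality
$$
\mathrm{VI}(X,F):\quad \text{find } x\in X \text{ such that } F(x)^\top(y-x)\ge0\quad\forall y\in X,
$$
which they assume to be unique. They show that it has at most $n$ support constraints, just as the solution of a convex program does. It therefore inherits the bound $n/(N+1)$ of [2] on the expected risk. This raises the reverse question: *which other ways of choosing a point enjoy the same guarantee?*

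**Related works.** The bound $n/(N+1)$ is refined in [3] to a binomial tail. Both bounds are tight for suitable convex programs, but this says nothing about rules of another kind. Scenario guarantees for equilibria and for sets of equilibria are developed in [4], [5]. For abstract rules, guarantees have been derived from structural axioms, such as consistency [6] and projectivity [7], [8].

The results closest to a converse are the following. Calafiore [8] represents every rule with an LP-type ordering by a linear program on each finite list of scenarios, with no claim that the dimension is preserved. Berger and Jungers [9] show that the usual sufficient conditions for a vanishing risk are not necessary. In choice theory, Peters and Wakker [10] show that a continuous Pareto optimal choice from planar convex sets maximizes a function if and only if it is consistent. Theorem 2 below belongs to that tradition. We know of no earlier result that derives the form of a scenario rule from the value of its risk.

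**Contributions.**

i) We show that $n/(N+1)$ is the minimax expected risk among all continuous rules, for $N\ge2n^2$.

ii) We show that this bound, or the binomial tail of [3], forces a rule to be generated by a variational inequality. No consistency, compression or ordering property is assumed. This is the main result.

iii) We show that the exceptional set in ii) is unavoidable, and we characterize the rules that solve a set-valued variational inequality on every feasible set.

iv) We extend ii) to games, and we quantify the loss incurred by choosing the centroid.

**Organization.** Section II defines rules and their risk. Section III contains the main result. Section IV treats games and Section V the centroid. The longer proofs are in the Appendix.

## II. Decision rules and their worst-case risk

Let $\mathcal K$ be the family of nonempty compact sets $X\subset\mathbb R^n$ that are strictly convex: the open segment between two distinct points of $X$ lies in the interior of $X$. Single points belong to $\mathcal K$. The family is closed under nonempty finite intersections and under $X\mapsto X+\eta B$, where $B$ is the closed unit ball. Working on $\mathcal K$ covers linear programs without tie-breaking, and it means that a rule is required to perform well on fewer problems.

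**Definition 1 (Rule).** A *rule* is a map $\Phi:\mathcal K\to\mathbb R^n$ that satisfies $\Phi(X)\in X$ and is continuous for the Hausdorff distance.

Examples are the minimizer of a nonzero linear function, the solution of $\mathrm{VI}(X,F)$ for a continuous strongly monotone $F$, the centroid, and the center of the largest inscribed ball.

**Definition 2 (Risk).** A *model* is a finite family $\{X_\delta\}\subset\mathcal K$ with a common point, together with a probability $\mathbb P$ on it. Given independent samples $\delta_1,\dots,\delta_N$, put
$$
x^\star=\Phi\Big(\bigcap_{i=1}^N X_{\delta_i}\Big),\qquad V(x)=\mathbb P\{\delta: x\notin X_\delta\}.
$$
The *worst-case risk* $R_N(\Phi)$ is the supremum of $\mathbb E\,V(x^\star)$ over all models.

We recall the argument of [1], [2] for the direct bound. In a sample of size $N+1$, let $s^\star$ count the support constraints, that is, those whose removal changes the decision. Let $v$ count the constraints that are violated by the decision computed without them. Then $v\le s^\star$, and by exchangeability
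$$
\mathbb E\,V(x^\star)=\frac{\mathbb E\,v}{N+1}. \tag{1}
$$
Suppose that the decision $x$ satisfies $g^\top(y-x)\ge0$ on the intersection of the $N+1$ sets. Apply Helly's theorem to these sets and to $\{y:g^\top(y-x)<0\}$. It shows that at most $n$ of the constraints already imply the inequality. Hence, if $\Phi(X)$ is always the unique solution of a variational inequality, then $s^\star\le n$ and $R_N(\Phi)\le n/(N+1)$.

**Definition 3 (Variational rule).** A rule $\Phi$ is *variational* if there is $F:\mathbb R^n\to\mathbb R^n\setminus\{0\}$ such that, for every $X\in\mathcal K$, every solution of $\mathrm{VI}(X,F)$ equals $\Phi(X)$. We then say that $F$ *generates* $\Phi$.

To unfold the definition, write $H(g)=\{d:g^\top d\ge0\}$ and
$$
A(x)=\{g:\ \|g\|=1,\ \ \Phi(X)=x\text{ for all }X\in\mathcal K\text{ with }x\in X\subset x+H(g)\}.
$$
Then $F$ generates $\Phi$ exactly when $F(x)/\|F(x)\|\in A(x)$ for all $x$. So a variational rule attaches a half-space to each point, and selects that point from every set that the half-space supports there. For the centroid, every $A(x)$ is empty.

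The definition asks for no regularity of $F$, because regularity follows from it.

**Proposition 1 (The operator of a variational rule).** *Let $F$ generate $\Phi$, with $\|F\|\equiv1$. Let $E$ be the set of points $x$ at which $A(x)$ has more than one element.*

- *(i) $F$ is quasimonotone: $F(x)^\top(y-x)>0$ implies $F(y)^\top(y-x)\ge0$.*
- *(ii) $E$ is covered by countably many Lipschitz hypersurfaces, and so has zero volume. At every point outside $E$, the operator $F$ is continuous and is determined by $\Phi$.*
- *(iii) For each $X\in\mathcal K$, either $\Phi(X)$ is the unique solution of $\mathrm{VI}(X,F)$, or some $x\in E$ solves this inequality with $F(x)$ replaced by an element of $\operatorname{conv}A(x)$. If $F$ is continuous, the first alternative always holds.*

*Proof.* See Appendix A. ∎

## III. Main result: optimal rules are variational

The bound of [3] on the probability that the risk of a convex program exceeds $\varepsilon$ is
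$$
\tau_N(\varepsilon)=\sum_{i=0}^{n-1}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}.
$$

**Theorem 1 (Converse to the scenario approach).** *Let $\Phi$ be a rule.*

- *(i) For every $N\ge2n^2$, $R_N(\Phi)\ge n/(N+1)$.*
- *(ii) If $\Phi$ is not variational, then for every $N\ge 2n^2$*
$$
R_N(\Phi)\ \ge\ \frac n{N+1}+\Big(1-\frac{2n^2}{N+1}\Big)\frac{n^N}{(n+1)^{N+1}}\ >\ \frac n{N+1}, \tag{2}
$$
*and the excess persists at first order:*
$$
\liminf_{N\to\infty}N\,R_N(\Phi)\ \ge\ n+e^{-(n+1)}. \tag{3}
$$
- *(iii) If $\Phi$ is not variational, then for every $N\ge n$ and $0<\varepsilon<1/(n+1)$ there is a model with*
$$
\mathbb P^N[V(x^\star)>\varepsilon]>\tau_N(\varepsilon). \tag{4}
$$

*Proof.* See Appendix B. ∎

Call a rule *optimal* if $R_N(\Phi)\le n/(N+1)$ for at least one $N\ge2n^2$. The rules of [1] are optimal, and by Theorem 1 every optimal rule is variational. A single instance of the tail bound, for one $N\ge n$ and one $\varepsilon<1/(n+1)$, leads to the same conclusion.

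The idea of the proof is as follows. By Ramsey's theorem, any rule leans towards one fixed corner of a large family of small boxes. Randomizing the $n$ faces that meet at this corner uses up the whole allowance $n/(N+1)$. An optimal rule thus has no risk left to spend on the opposite faces, and must stay near the corner when they are removed. A geometric argument then assembles these corners into half-spaces.

**Corollary 1 (Linear programs).** *Suppose that $\Phi(X+a)=\Phi(X)+a$ for all $X\in\mathcal K$ and $a\in\mathbb R^n$. Then $\Phi$ is optimal if and only if there is $c\ne0$ such that $\Phi(X)=\arg\min_{y\in X}c^\top y$ for all $X\in\mathcal K$.*

*Proof.* Linear programs are optimal by Section II. If $\Phi$ is optimal, Theorem 1 provides $c\in A(0)$. By translation, $c\in A(x)$ for all $x$. Now take for $x$ the minimizer of $c^\top y$ over $X$. ∎

### A. Extension to set-valued operators

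Theorem 1 gives no information on $\Phi(X)$ in the second alternative of Proposition 1(iii). An optimal rule can indeed depart from the variational inequality there.

**Example 1.** Let $\Pi(X)$ be the point of $X$ nearest to the origin, and let $r(X)$ be the distance from the origin to the complement of $X$. Define the rule $\Phi(X)=\Pi(X)+r(X)e_1$.

If all sampled sets contain the origin, the decision depends only on the smallest $r(X_{\delta_i})$, so $s^\star\le1$. Otherwise the decision is a nonzero projection, which is determined by at most $n$ constraints. Hence $\Phi$ is optimal. It is generated by $F(x)=x$ for $x\neq0$ and $F(0)=e_1$, with $E=\{0\}$.

However, $\Phi(B)=e_1$, while $\Phi$ selects the origin from the smaller ball with diameter $[0,e_1]$. No variational inequality has these two points as its unique solutions on the two balls.

The next result identifies the rules that have no such freedom.

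**Theorem 2 (Exact solution maps).** *For a rule $\Phi$ and an integer $N\ge1$, the following are equivalent.*

- *(a) There is a set-valued operator $\mathbf F$ such that, for each $X\in\mathcal K$, $\Phi(X)$ is the only $x\in X$ for which some $g\in\mathbf F(x)$ satisfies $g^\top(y-x)\ge0$ on $X$.*
- *(b) $\Phi$ is consistent: if $X,Y\in\mathcal K$ and $\Phi(X)\in Y\subset X$, then $\Phi(Y)=\Phi(X)$.*
- *(c) In every model, $\mathbb E\,V(x^\star)=\mathbb E\,s^\star/(N+1)$, where $s^\star$ refers to a sample of size $N+1$.*

*Proof.* See Appendix C. ∎

The implication from (b) to (c) is the sampling lemma of [11]. The implication from (b) to (a) shows that, for continuous rules on convex sets, the consistency framework of [6] contains nothing but variational inequalities. In particular, such rules always have at most $n$ support constraints.

## IV. Application to game theory

As in [1, Sec. IV-A], let $M$ agents choose $x^j\in\mathbb R^m$ under uncertain local constraints, and put $n=Mm$. Replace $\mathcal K$ by the family of products $X^1\times\dots\times X^M$ of nonempty compact strictly convex subsets of $\mathbb R^m$. Definitions 1 and 2 carry over, and we speak of *joint rules*.

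A joint rule may be imposed by a coordinator, and it need not involve costs or incentives. The Nash equilibrium of a strongly monotone game is an optimal joint rule, by the argument of Section II. The converse reads as follows.

**Theorem 3 (Optimal joint rules and Nash conditions).** *Let $\Phi$ be an optimal joint rule. Then there are maps $F^j:\mathbb R^n\to\mathbb R^m\setminus\{0\}$, each quasimonotone in $x^j$, such that $\Phi(X)=x$ whenever $x\in X$ and*
$$
F^j(x)^\top(y^j-x^j)\ge0\qquad\forall y^j\in X^j,\quad j=1,\dots,M.
$$

*Proof.* See Appendix D. ∎

For $m=1$ the game can be written down. By quasimonotonicity, $F^j$ changes sign from negative to positive at a threshold $b^j(x^{-j})\in[-\infty,\infty]$. Give agent $j$ the single-peaked cost $|\arctan x^j-\arctan b^j(x^{-j})|$. If a Nash equilibrium of this game on $X$ leaves no agent at its threshold, then that equilibrium is $\Phi(X)$.

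## V. An application to centering

One might expect a central point of the feasible set to be safer than a boundary point. In the worst case the opposite is true. A rule that selects interior points is not variational, so (2)–(4) apply to it. For the centroid the loss is much larger than the general gap in (3).

**Proposition 2 (Risk of the centroid).** *The centroid rule satisfies $\liminf_N N R_N\ge 3n/2$.*

*Proof.* Draw $(i,\sigma,k)$ uniformly from $\{1,\dots,n\}\times\{\pm1\}\times\{1,\dots,D\}$, and impose the constraint $y\in[-1,1]^n$, $\sigma y_i\le4^{-k}$. Let $k_i^\sigma$ be the largest sampled $k$ of type $(i,\sigma)$, or $0$ if there is none.

The $i$th coordinate of the centroid is $(4^{-k_i^+}-4^{-k_i^-})/2$. If $k_i^+<k_i^-$, it exceeds $4^{-k_i^+-1}$, so all constraints $(i,+,k)$ with $k>k_i^+$ are violated. The case $k_i^+>k_i^-$ is symmetric. These violations are strict and finite in number, so they persist when each constraint set is replaced by a slightly larger member of $\mathcal K$.

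With $T_i^\sigma=(D-k_i^\sigma)/(2nD)$, the risk is thus at least $\sum_i\max(T_i^+,T_i^-)\mathbf 1\{k_i^+\ne k_i^-\}$. Let $D\to\infty$ and then $N\to\infty$. Ties disappear, and $(NT_i^+,NT_i^-)$ converges in law to a pair of independent standard exponentials. Their maximum has mean $3/2$, and Fatou's lemma concludes the proof. ∎

## VI. Conclusion

Among continuous rules, the passage from convex programs to variational inequalities made in [1] is the last one that preserves the bound $n/(N+1)$, apart from modifications on the exceptional set of Proposition 1. The result concerns deterministic rules that see only the feasible set. It does not cover randomized rules, or rules that use the list of constraints itself. We also do not know whether the gap in (3) can be made independent of $n$.

## Appendix A. Proof of Proposition 1

A closed convex cone $O$ with nonempty interior is *absorbing at $x$* if $\Phi(X)=x$ for all $X\in\mathcal K$ with $x\in X\subset x+O$. Let $W(x)$ be the union of the interiors of the cones that are absorbing at $x$, and put
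$$
E_0=\{x:W(x)\cap(-W(x))\ne\emptyset\}.
$$

We use two constructions. For a unit vector $g$, a set $X\in\mathcal K$ with $x\in X\subset x+H(g)$, and $0<\theta<1$, let
$$
X_\theta=\{y\in X:\ g^\top(y-x)\ge\theta\|y-x\|+\theta\|y-x\|^2\}. \tag{5}
$$
This set belongs to $\mathcal K$, contains $x$, and lies in $x+C_\theta(g)$, where $C_\theta(g)=\{d:g^\top d\ge\theta\|d\|\}$. As $\theta\downarrow0$ these sets increase and exhaust the interior of $X$, so $X_\theta\to X$.

For $x\ne y$, the *spindle*
$$
S_\theta=\{x+t(y-x)+w:\ 0\le t\le1,\ w\perp y-x,\ \|w\|\le\theta t(1-t)\} \tag{6}
$$
belongs to $\mathcal K$ and contains $x$ and $y$. The set $S_\theta-x$ lies in the cone generated by $y-x+\theta B$, and the same holds with $x$ and $y$ exchanged.

**Lemma 1.** *For any rule:*

- *(a) the graph of $A$ is closed;*
- *(b) there are no $x\neq y$ with $y-x\in W(x)$ and $x-y\in W(y)$;*
- *(c) $E_0$ is covered by countably many Lipschitz hypersurfaces.*

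*Proof.* (a) Let $x_k\to x$ and $g_k\to g$ with $g_k\in A(x_k)$, and let $x\in X\subset x+H(g)$. For fixed $\theta$ and large $k$ we have $C_\theta(g)\subset H(g_k)$, so $\Phi(X_\theta+x_k-x)=x_k$. Letting $k\to\infty$ and then $\theta\to0$ gives $\Phi(X)=x$.

(b) Otherwise, for small $\theta$, both $\Phi(S_\theta)=x$ and $\Phi(S_\theta)=y$.

(c) The argument follows the one used for monotone operators in [13]. If $x\in E_0$, the open cone $W(x)\cap(-W(x))$ contains a ball $U$ with rational center and radius such that $0\notin U$. By (b), two points that admit the same $U$ cannot differ by a positive multiple of a vector in $U$. The points that admit $U$ therefore lie on a Lipschitz graph over the hyperplane orthogonal to the center of $U$. ∎

*Proof of Proposition 1.* Part (i) follows from Lemma 1(b).

For (ii), if $g\ne g'$ belong to $A(x)$, then $\pm(g-g')\in W(x)$. Hence $E\subset E_0$, and Lemma 1(c) applies. Outside $E$ we have $A(x)=\{F(x)\}$, and continuity follows from Lemma 1(a).

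For (iii), apply Kakutani's theorem on $X\times B$ to the map
$$
(x,g)\mapsto\Big(\arg\min_{y\in X}g^\top y\Big)\times\operatorname{conv}A(x).
$$
It gives $x\in X$ and $g\in\operatorname{conv}A(x)$ with $g^\top(y-x)\ge0$ on $X$. If $x\notin E$, then $g=F(x)$ and $x=\Phi(X)$. If $F$ is continuous, $\mathrm{VI}(X,F)$ has a solution by [15, Cor. 2.2.5]. ∎

We also record that, for a variational rule,
$$
x\notin E\ \Longrightarrow\ \text{every cone absorbing at $x$ lies in } H(F(x)). \tag{7}
$$
Indeed, suppose that $d\in W(x)$ and $F(x)^\top d<0$. By continuity of $F$ at $x$, the point $y=x+td$ satisfies $F(y)^\top(x-y)>0$ for small $t>0$. Then $x-y\in W(y)$, contrary to Lemma 1(b).

## Appendix B. Proof of Theorem 1

The *orthants* of a basis $w_1,\dots,w_n$ are the $2^n$ cones generated by $s_1w_1,\dots,s_nw_n$, with $s\in\{\pm1\}^n$. A rule has the *orthant property* if, for every $x$ and every basis, some orthant is absorbing at $x$. For joint rules we require this only of bases that are unions of bases of the $M$ blocks.

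Parts (ii) and (iii) of the theorem follow from Lemmas 2 and 3. Part (i) then follows from (2) and Lemma 4.

**Lemma 2.** *A rule with the orthant property is variational.*

*Proof.* The complement of $E_0$ is dense by Lemma 1(c). By Lemma 1(a), it therefore suffices to show that $A(x)\ne\emptyset$ for $x\notin E_0$. Fix such an $x$. The set $W(x)$ is open and nonempty, and it does not contain $0$. Moreover,
$$
\text{no cone absorbing at $x$ meets } -W(x), \tag{8}
$$
since otherwise its interior would meet this open set.

We claim that $0\notin\operatorname{conv}W(x)$. If not, write $0=\sum_{i=0}^k\lambda_iw_i$ with $\lambda_i>0$, $w_i\in W(x)$ and $k$ minimal. Then $k\ge1$, and $w_1,\dots,w_k$ are linearly independent. Complete them to a basis contained in $W(x)$. By (8), the absorbing orthant of this basis contains none of $-w_1,\dots,-w_n$, so it is the cone generated by $w_1,\dots,w_n$. But this cone contains $-w_0$, which contradicts (8).

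By separation, $W(x)\subset H(g)$ for some unit vector $g$. Hence every cone absorbing at $x$ lies in $H(g)$.

Given $\theta\in(0,1)$, choose a basis with $g^\top w_i>0$ for all $i$ whose positive orthant contains $C_\theta(g)$. This is possible because the section of $C_\theta(g)$ by $\{g^\top d=1\}$ is bounded, and so lies in a simplex. No other orthant of the basis lies in $H(g)$, so the positive one is absorbing.

Thus, if $x\in X\subset x+H(g)$, the sets (5) satisfy $\Phi(X_\theta)=x$. Letting $\theta\to0$ gives $g\in A(x)$. ∎

**Lemma 3.** *A rule, or a joint rule, that lacks the orthant property satisfies (2), (3) and (4).*

*Proof.* We treat joint rules, since $M=1$ gives ordinary rules. In this proof $\|y\|=\max_j\|y^j\|$, and $B$ is the unit ball of this norm.

After a translation, the property fails at $x=0$ for some basis. Let $\ell_1,\dots,\ell_n$ be the coordinates in that basis, let $j(i)$ be the block of coordinate $i$, and put $O_s=\{y:s_i\ell_i(y)\ge0\ \forall i\}$. For each $s$ there is $X_s$ with $0\in X_s\subset O_s$ and $\Phi(X_s)\ne0$. By continuity there is $\eta>0$ such that
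$$
\|\Phi(X)\|>\eta\quad\text{whenever $X$ is within distance $\eta$ of some }X_s. \tag{9}
$$
Put $P_s=X_s+\eta B$, which contains $\eta B$.

*Step 1: small boxes.* Fix $D\ge2$. By Ramsey's theorem there is $L$ with the following property: if the $3n$-element subsets of an $L$-element set are colored with $2^n$ colors, then some $n(D+2)$ elements have all their $3n$-element subsets of one color.

For $\rho>0$ consider the levels $\Lambda=\{\rho,2\rho,\dots,L\rho\}$. For $c\in\Lambda$ and $\sigma=\pm1$ define
$$
K_i^\sigma(c)=\{y:\ \sigma(\ell_i(y)-c)\ge\rho\|y^{j(i)}\|^2\}.
$$
This constrains block $j(i)$ to a Euclidean ball, which is a slightly curved half-space. For levels $a_i<b_i$ define the *box*
$$
X(a,b)=\bigcap_{i=1}^n \big(K_i^+(a_i)\cap K_i^-(b_i)\big).
$$
We take $\rho$ so small that the following two statements hold.

- (α) Every box is nonempty and lies in $\eta B$. Indeed, a box lies in $\{0\le\ell_i\le L\rho\ \forall i\}$, which shrinks to the origin as $\rho\to0$. Once $\|y\|^2\le1/2$ on this set, the box contains the point with coordinates $(a_i+b_i)/2$.
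- (β) For all $s$ and all $c\in\Lambda^n$, the set $P_s\cap\bigcap_iK_i^{s_i}(c_i)$ is within distance $\eta$ of $X_s$. Indeed, fix a unit vector $u$ interior to $O_s$. The compact set $X_s+\eta u$ lies in $P_s$ and in the interior of $O_s$. For small $\rho$ it therefore lies in every $K_i^{s_i}(c_i)$.

*Step 2: a preferred corner.* Ramsey's theorem is used here to make an arbitrary rule homogeneous, as is done for learning algorithms in [12]. Color the levels
$$
a_1<c_1<b_1<\dots<a_n<c_n<b_n
$$
with the vector $s$ defined by $s_i=+1$ if $\ell_i(\Phi(X(a,b)))\le c_i$, and $s_i=-1$ otherwise. In both cases
$$
s_i\,\ell_i(\Phi(X(a,b)))\le s_ic_i. \tag{10}
$$
Take $n(D+2)$ levels all of whose $3n$-element subsets have the same color $s$, and split them into $n$ consecutive groups of equal size. List group $i$ as $c_{i,1},\dots,c_{i,D+2}$, in such a way that $s_ic_{i,k}$ increases with $k$. For $1\le k\le D$ and $\mathbf k\in\{1,\dots,D\}^n$, put
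$$
C_{i,k}=K_i^{s_i}(c_{i,k}),\qquad C_{\mathbf k}=\bigcap_iC_{i,k_i},\qquad Y=\bigcap_iK_i^{-s_i}(c_{i,D+2}).
$$
The sets $C_{i,k}$ decrease with $k$.

The set $C_{\mathbf k}\cap Y$ is a box, and $c_{i,k_i+1}$ lies strictly between its two $i$th levels. Hence (10) gives
$$
\Phi(C_{\mathbf k}\cap Y)\notin C_{i,l}\qquad\text{for all $i$ and all }l\ge k_i+2. \tag{11}
$$
By (β) and (9), the point $\Phi(P_s\cap C_{\mathbf k})$ lies outside $\eta B$. It belongs to $C_{\mathbf k}$, so (α) gives
$$
\Phi(P_s\cap C_{\mathbf k})\notin Y. \tag{12}
$$

*Step 3: the model.* Fix $q\in(0,1)$, and put $p=(1-q)/n$ and $Z=P_s\cap C_{(1,\dots,1)}$. Let $\delta$ be uniform on the disjoint union of an interval $I_0$ of length $q$ and of $n$ copies $I_1,\dots,I_n$ of $[0,p)$. Set
$$
X_\delta=Z\cap Y\ \text{ if }\delta\in I_0,\qquad X_\delta=Z\cap C_{i,\,D-\lfloor Dt/p\rfloor}\ \text{ if }\delta=t\in I_i.
$$
These finitely many sets all contain the box $C_{(D,\dots,D)}\cap Y$, so they form a model.

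Let $T_i$ be the smallest sample in $I_i$, with $T_i=p$ if there is none, and let $\Gamma=\sum_iT_i$. Put $k_i=\max\{1,D-\lfloor DT_i/p\rfloor\}$. Let $G$ be the event that no sample falls in $I_0$.

- On $G$ the feasible set is $P_s\cap C_{\mathbf k}$. By (12), $V(x^\star)\ge q$.
- Outside $G$ the feasible set is $C_{\mathbf k}\cap Y$. By (11), the violated part of $I_i$ has probability at least $(D-k_i-1)p/D\ge T_i-2p/D$.

Therefore
$$
V(x^\star)\ge U-\frac2D,\qquad U=q\,\mathbf 1_G+\Gamma\,\mathbf 1_{G^c}. \tag{13}
$$
The law of $U$ does not depend on $D$, and $D$ is arbitrary.

*Step 4: the mean.* For $0\le t<p$ we have $\mathbb P^N[T_i>t]=(1-t)^N$ and $\mathbb P^N[T_i>t,\ G]=(1-q-t)^N$. Integration gives
$$
\mathbb E\,\Gamma=n\,\frac{1-(1-p)^{N+1}}{N+1},\qquad \mathbb E[\Gamma\mathbf 1_G]\le n\,\frac{(1-q)^{N+1}}{N+1}.
$$
Hence, by (13),
$$
R_N(\Phi)\ge\mathbb E\,U\ge\frac n{N+1}+q(1-q)^N-n\,\frac{(1-p)^{N+1}+(1-q)^{N+1}}{N+1}.
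$$
The choice $q=p=1/(n+1)$ gives (2). The choice $q=(n+1)/N$ gives (3), because then $(1-q)^N\to e^{-(n+1)}$ and $(1-p)^{N+1}\to0$.

*Step 5: the tail.* Take $q=p=1/(n+1)>\varepsilon$. On the simplex $\{t\ge0:\sum_i t_i\le\varepsilon\}$, the vector $(T_1,\dots,T_n)$ has density
$$
\frac{N!}{(N-n)!}\Big(1-\sum_it_i\Big)^{N-n}.
$$
This is also the density of the first $n$ spacings of $N$ uniform points in $[0,1]$. Hence $\mathbb P^N[\Gamma>\varepsilon]=\tau_N(\varepsilon)$, and
$$
\mathbb P^N[U>\varepsilon]=\tau_N(\varepsilon)+\mathbb P^N[G,\ \Gamma\le\varepsilon].
$$
The last term is positive for $N\ge n$. By (13), a large enough $D$ gives (4). ∎

**Lemma 4.** *A variational rule satisfies $R_N(\Phi)\ge n/(N+1)$ for all $N\ge n$.*

*Proof.* We place a small copy of a fully supported convex program at a continuity point of $F$. The program is a minimax polynomial fit, as in [14]. By Proposition 1 we may assume, after a rigid motion, that $F$ is continuous at $0$ and $F(0)=e_n$.

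Write $y=(u,t)\in\mathbb R^{n-1}\times\mathbb R$ and $\pi_u(k)=\sum_{i=1}^{n-1}u_ik^{i-1}$. For $f\in\mathbb R^D$ and $S\subset\{1,\dots,D\}$ with $|S|\ge n$, let
$$
h_S(u)=\max_{k\in S}|f_k-\pi_u(k)|.
$$
By classical Chebyshev approximation [16], $h_S$ has a unique minimizer $u_S$. Moreover, $\min h_S$ is the largest of the numbers $|\lambda_R(f)|$ over the $n$-element sets $R\subset S$, where $\lambda_R$ is a nonzero multiple of the divided difference on $R$.

The linear forms $\lambda_R$ have different supports, so we can choose $f$ to make all the $|\lambda_R(f)|$ distinct. Then every $S$ with $|S|=N+1$ has $n$ elements $k$ such that
$$
\min h_{S\setminus\{k\}}<\min h_S. \tag{14}
$$
The finitely many functions $h_S$ are convex and piecewise linear, with unique minimizers. So there is $c>0$ such that $h_S(u)\ge h_S(u_S)+2c\|u-u_S\|$ for all $S$ and $u$.

Let $B_0$ be a closed ball whose interior contains all the points $(u_S,h_S(u_S))$. Choose $\kappa>0$ so small that $\kappa\|u\|^2$ is $c$-Lipschitz on $B_0$, and that all the points $z_S=(u_S,\,h_S(u_S)+\kappa\|u_S\|^2)$ lie in $B_0$. For $\mu>0$ define
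$$
X_k=\mu\,\{(u,t)\in B_0:\ t\ge|f_k-\pi_u(k)|+\kappa\|u\|^2\}\in\mathcal K.
$$
The set $\bigcap_{k\in S}X_k$ contains $\mu z_S$ and lies in $\mu z_S+\{t\ge c\|u\|\}$. For small $\mu$, each $F(\mu z_S)$ is so close to $e_n$ that $\{t\ge c\|u\|\}\subset H(F(\mu z_S))$. The rule then selects $\mu z_S$ from this set.

If $k$ satisfies (14), then $\mu z_{S\setminus\{k\}}\notin X_k$. Now let $\delta$ be uniform on $\{1,\dots,D\}$. Whenever $N+1$ samples are distinct, we have $v\ge n$. The lemma follows from (1) as $D\to\infty$. ∎

## Appendix C. Proof of Theorem 2

*(a) implies (b).* If $\Phi(X)\in Y\subset X$, then $\Phi(X)$ also solves the inequality on $Y$.

*(b) is equivalent to (c).* Under (b) we have $v=s^\star$, and (1) applies. Suppose instead that (b) fails for some $Y\subset X$, and take the model in which $X$ and $Y$ are equally likely. For the sample $(X,\dots,X,Y)$ we have $v<s^\star$. Since $v\le s^\star$ always holds, (c) fails.

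*(b) implies (a).* We first show that if $X$ has interior points and $\Phi(X)=x$, then the tangent cone $T$ of $X$ at $x$ is absorbing at $x$.

Suppose that $x\in Z\subset x+T$ and $y=\Phi(Z)\ne x$. Strict convexity of $Z$ gives $y-x\in\operatorname{int}T$. Let $S$ be the intersection of $Z$ with a spindle (6), taken so thin that $y-x+\theta B\subset\operatorname{int}T$. By consistency, $\Phi(S)=y$.

Put $S^r=S\cap(x+rB)$, which depends continuously on $r>0$. The compact set $y-x+\theta B$ lies in the increasing union $\operatorname{int}T=\bigcup_{t>0}t(\operatorname{int}X-x)$. Hence $S^r\subset X$ for small $r$, and then $\Phi(S^r)=x$.

The set of $r>0$ with $\Phi(S^r)=x$ is closed by continuity. It is also open. Indeed, let $r$ belong to it. For $r'<r$, consistency applies directly. For $r'$ slightly larger than $r$, continuity gives $\Phi(S^{r'})\in S^r$, and consistency gives $\Phi(S^{r'})=x$. Thus $\Phi(S)=x$, a contradiction.

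Now let $\mathbf F(x)$ consist of $A(x)$, together with $0$ if $\mathbb R^n$ is absorbing at $x$. By definition, any solution of the set-valued inequality on $X$ equals $\Phi(X)$. It remains to show that $x=\Phi(X)$ is a solution.

The points $x_\eta=\Phi(X+\eta B)$ tend to $x$ as $\eta\to0$. The tangent cone of $X+\eta B$ at $x_\eta$ is either $\mathbb R^n$ or a half-space $H(g_\eta)$, and we have just shown that it is absorbing.

By Lemma 1(b), $\mathbb R^n$ is absorbing at no more than one point. So if the first case occurs along a sequence $\eta\to0$, that point is $x$, and $0\in\mathbf F(x)$. Otherwise $g_\eta\in A(x_\eta)$ and $X\subset x_\eta+H(g_\eta)$ for all small $\eta$. By Lemma 1(a), a limit point $g$ of $g_\eta$ belongs to $A(x)$, and it satisfies $X\subset x+H(g)$. ∎

## Appendix D. Proof of Theorem 3

By Lemma 3, $\Phi$ has the orthant property. For fixed $x^{-j}$, consider the rule in $\mathbb R^m$ that maps $X^j$ to the $j$th block of $\Phi(X^j\times\{x^{-j}\})$. If a product of cones is absorbing at $x$ for $\Phi$, then its $j$th factor is absorbing at $x^j$ for this rule. The rule therefore has the orthant property, and it is variational by Lemma 2.

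Let $A^j(x)$ be the set $A(x^j)$ of this rule. The proof of Lemma 1(a), with all blocks translated, shows that $A^j$ has a closed graph in $x\in\mathbb R^n$. Hence $E^j=\{x:|A^j(x)|>1\}$ is a countable union of closed sets. Its sections at fixed $x^{-j}$ are null by Proposition 1(ii), so $E^j$ is null by Fubini's theorem.

For $x\notin\bigcup_jE^j$, let $F^j(x)$ be the element of $A^j(x)$. Given $\theta$, choose in each block a basis interior to $H(F^j(x))$ whose positive orthant contains $C_\theta(F^j(x))$. By (7), the absorbing orthant of the combined basis is the positive one. Applying (5) in each block and letting $\theta\to0$, we find that $\prod_jH(F^j(x))$ is absorbing at $x$.

For $x\in\bigcup_jE^j$, take points $x_k\to x$ outside this null set such that every $F^j(x_k)$ converges, and define $F^j(x)$ as the limit. The proof of Lemma 1(a), applied in each block, shows that $\prod_jH(F^j(x))$ is again absorbing at $x$.

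This is the asserted property. Since $F^j(x)\in A^j(x)$ for all $x$, quasimonotonicity in $x^j$ follows from Proposition 1(i). ∎
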